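# Graph neural networks and lifts of non-commuting operators: a converse to universal transferability

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks are often evaluated on graphs other than the one they were trained on. The standard justification is a perturbation inequality: a stable network behaves similarly on two graphs whose shift operators are close in operator norm. This is only a sufficient condition, and it typically fails for sparse graphs of different sizes.

We prove that the condition becomes necessary once blow-ups are replaced by general, possibly signed, lifts. For any two tuples of graphs, sparse or dense, the worst transferability error over all ReLU networks with stability constant one lies between $\sqrt3/2$ and $1$ times the least operator-norm distance between their lifts. This distance can be computed by semidefinite programming. Every network transfers along a sequence of graph-tuples if and only if the sequence has lifts that converge in operator norm. In particular, every Benjamini–Schramm convergent sequence of bounded degree has such lifts.

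We also show that tuples which agree for $R$ rounds of color refinement are at distance at most $\pi/R$, and we give nearly matching bounds on the size of a graph-tuple that can replace a given one in training. None of these bounds depends on the depth, width or filter degree of the networks.

## 1 Introduction

Graph neural networks (GNNs) alternate polynomial filters in a shift operator with pointwise non-linearities. Their parameters do not refer to any particular graph, so a network trained on one graph can be run on another. The theory of *transferability* asks when the two outputs are close.

The most successful answer goes through *stability*. One first shows that the output is a Lipschitz function of the shift operator and the signal [10, 14]. One then blows up both graphs to graphons and compares them in operator norm [15, 18]. Velasco, O'Hare, Rychtenberg and Villar [20] carried out this program for graph-tuple neural networks (GtNNs), whose filters are polynomials in several non-commuting shift operators. Their perturbation inequalities hold for all nonexpansive operator tuples. Their universal transferability theorem says that every network transfers along every sequence converging in operator norm. Such sequences model dense graphs, but the experiments in [20] suggest that the conclusion extends to sparse ones. Existing results for sparse graphs use weaker notions of convergence, with bounds that depend on the depth or degree of the network [13, 17].

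This paper determines exactly when stable networks transfer. The closest earlier work studies metrics that match the separating power of GNNs. Böker [7] introduced the tree distance, a convex relaxation of graph matching. Böker, Levie, Huang, Villar and Morris [8] proved that on graphons it induces the same topology as message passing networks. This theory was extended to attributed graphs in [16], and to sparse graphs by Amran, Gilat and Levie [1]. In these works, the statement that graphs with similar outputs are close is proved by compactness and has no rate. We prove a two-sided estimate with an absolute constant, and we identify the metric as the operator norm itself. To our knowledge both statements are new even for a single dense graph.

**Our contributions.** A *lift* of a graph-tuple is an operator tuple on a larger space which acts like the original on pulled-back signals. Networks cannot distinguish a tuple from its lifts. Let $\Delta$ be the least operator-norm distance between lifts of two given tuples. Our main result, Theorem 1, says that $\Delta$ equals the worst transferability error of stable networks up to a factor $2/\sqrt3<1.16$. Thus a semidefinite program either guarantees that all stable networks transfer between two given graphs, or proves that one of them does not. No generative model or alignment of the vertices is needed.

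The second contribution is a converse to the universal transferability theorem (Theorem 5). Whenever all networks transfer along a sequence, suitable lifts of the sequence converge in operator norm. Hence the perturbation inequalities of [20] apply to sparse sequences, and transferability is automatically uniform over all equally stable networks. Theorems 4 and 7 give rates.

## 2 Preliminary definitions

Fix positive integers $k$ and $A$. All probability spaces are standard Borel and all Hilbert spaces are real. Signals carry the $L^2$ norm and operators carry the operator norm.

**Operator tuples with signals.** A *system* $\mathbf T=(\Omega,\mu,\vec T,f)$ consists of a probability space, self-adjoint operators $T_1,\dots,T_k$ on $L^2(\mu)$ with $\|T_j\|\le1$, and a signal $f:\Omega\to[-1,1]^A$. It is *finite* if $\Omega$ is a finite set of points of positive mass. It is a *graph system* if each $T_j$ preserves nonnegative functions and $T_j1\le1$.

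Finite graph systems are tuples of undirected graphs with vertex and edge weights, loops allowed. Examples of graph systems are the normalized graph-tuples and graphon-tuples of [20], adjacency matrices divided by a degree bound, and the random walk on a graph with its stationary measure.

For systems $\mathbf T=(\vec T,f)$ and $\mathbf S=(\vec S,g)$ on the same probability space, put
$$\|\mathbf T-\mathbf S\|:=\max\Big(\|f-g\|,\ \max_j\|T_j-S_j\|\Big).$$

**Graph-tuple neural networks.** As in [20], a layer is a map $x\mapsto\sigma(H(\vec T)x)$, where $H$ is a matrix of noncommutative polynomials and $\sigma$ is the ReLU. A *GtNN* $\Phi$ is a composition of layers followed by a linear combination of channels. Its input is $(1,f)$, where the constant channel provides biases, and its output is denoted $\Phi(\mathbf T)$. A *readout network* is a real-valued function
$$F(\mathbf T)=\chi\Big(\int\Phi(\mathbf T)\,d\mu\Big),$$
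where $\Phi$ is a GtNN and $\chi$ is an ordinary ReLU network.

**Stability.** A signal-valued or real-valued function $\Phi$ of a system is *$L$-stable* if
$$\|\Phi(\mathbf T)-\Phi(\mathbf S)\|\le L\,\|\mathbf T-\mathbf S\|$$
for all pairs of systems on a common probability space. By [20, Theorem 1], applied layer by layer, every network is $L$-stable for some $L$ given by its expansion constants. Our definition concerns the network as a whole and does not constrain individual layers. The *transferability error* between two arbitrary systems is
$$\mathcal E(\mathbf T,\mathbf S):=\sup\big\{|F(\mathbf T)-F(\mathbf S)|:\ F\text{ is a 1-stable readout network}\big\}.$$

**Lifts.** A measure-preserving map $\varphi:\Omega'\to\Omega$ defines an isometry $i:h\mapsto h\circ\varphi$. A system $\mathbf U$ on $\Omega'$ is a *lift* of $\mathbf T$ along $\varphi$ if its signal is $f\circ\varphi$ and
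$$U_j\,i=i\,T_j\qquad(j=1,\dots,k).$$
A lift of a lift is a lift. Since $i$ commutes with $\sigma$, we have $\Phi(\mathbf U)=\Phi(\mathbf T)\circ\varphi$ for every GtNN and $F(\mathbf U)=F(\mathbf T)$ for every readout network.

The simplest lift is the *blow-up* $U_j=iT_ji^*$. The induced graphon of [20, Theorem 4] is a blow-up. Covering graphs give other lifts. A lift of a graph system is not required to preserve positivity.

## 3 Transferability inequalities

Define the *lift distance*
$$\Delta(\mathbf T,\mathbf S):=\inf\big\{\|\mathbf U-\mathbf U'\|:\ \mathbf U,\mathbf U'\text{ are lifts of }\mathbf T,\mathbf S\text{ on a common space}\big\}.$$
It is a pseudometric by Lemma 8. If $\mathbf U,\mathbf U'$ are lifts along $\varphi,\varphi'$, then every $L$-stable GtNN satisfies
$$\|\Phi(\mathbf T)\circ\varphi-\Phi(\mathbf S)\circ\varphi'\|\le L\,\|\mathbf U-\mathbf U'\|.\tag{1}$$
So a single coupling of the two vertex sets works for all networks. The same argument gives $\mathcal E\le\Delta$, and it applies to any stable model that is invariant under lifts. Our main result is that this argument loses almost nothing, for every pair of graphs.

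**Theorem 1.** *If $\mathbf T$ and $\mathbf S$ are two graph systems, or two finite systems, then*
$$\frac{\sqrt3}{2}\,\Delta(\mathbf T,\mathbf S)\ \le\ \mathcal E(\mathbf T,\mathbf S)\ \le\ \Delta(\mathbf T,\mathbf S).$$

The proof is in Appendix A.1. We build a network that searches for the best coupling of its input with $\mathbf T$. By duality, the cost of a coupling can be written as a squared residual plus a correction. The correction need not be convex, but the sum is convex, so message passing can minimize it. The correction does not involve the input operators, and this fact makes the network stable.

The infimum defining $\Delta$ reduces to linear matrix inequalities whose order is the total number of vertices. Let $\mathbf T,\mathbf S$ be finite systems on $(V_1,\mu_1)$ and $(V_2,\mu_2)$. A coupling $\nu$ of $\mu_1$ and $\mu_2$ defines $M:L^2(\mu_1)\to L^2(\mu_2)$ by $(Ma)(v)=\sum_u\nu(u,v)a(u)/\mu_2(v)$. For self-adjoint matrices $Y_j,Z_j$ put
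$$\Gamma=\begin{pmatrix}I&M^*\\M&I\end{pmatrix},\qquad \hat T_j=\begin{pmatrix}T_j&T_jM^*\\MT_j&Y_j\end{pmatrix},\qquad \hat S_j=\begin{pmatrix}Z_j&M^*S_j\\S_jM&S_j\end{pmatrix}.$$

**Proposition 2.** *We have $\Delta(\mathbf T,\mathbf S)\le\varepsilon$ if and only if there are $\nu,Y_j,Z_j$ such that, for all $j$,*
$$\sum_{u,v}\nu(u,v)|f(u)-g(v)|^2\le\varepsilon^2,\qquad \pm\hat T_j\preceq\Gamma,\qquad\pm\hat S_j\preceq\Gamma,\qquad\pm(\hat T_j-\hat S_j)\preceq\varepsilon\Gamma.$$

**Example 3.** The spectral tree distance of [7] minimizes $\|SM-MT\|$ over couplings. It cannot replace $\Delta$ in Theorem 1. Take two vertices, zero signals and $T=S=\operatorname{diag}(1,0)$, with masses $(\frac12,\frac12)$ and $(\frac12+\delta,\frac12-\delta)$. The coupling that moves mass $\delta$ has $\|SM-MT\|\le2\delta$. For any lifts, $U1$ and $U'1$ are indicators of sets whose measures differ by $\delta$. Hence $\Delta\ge\sqrt\delta$.

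## 4 Sparse graph-tuples and color refinement

Sparse graphs are usually compared through the statistics of their neighborhoods. We now show that agreement of these statistics forces closeness in operator norm.

In a finite system, define *colors* by $c_0(v)=f(v)$ and
$$c_{r+1}(v)=\Big(c_r(v),\ \big((T_j1_{\{c_r=a\}})(v)\big)_{j,a}\Big).$$
Two finite systems *agree for $R$ rounds* if $c_R$ has the same distribution in both. This holds, for instance, for identically normalized graph-tuples with the same distribution of labelled balls of radius $R$.

**Theorem 4.** *If two finite systems agree for $R\ge1$ rounds, then $\Delta\le\pi/R$. For $k=3$, $A=1$ and every $R\ge 1$, there are finite graph systems that agree for $R$ rounds and have $\mathcal E\ge1/(8R+48)$.*

Consequently an $L$-stable network has transferability error at most $\pi L/R$ on such a pair, even if its receptive field is much larger than $R$. For linear spectral statistics of one graph, the analogous fact is that $R$ moments determine the spectral distribution up to Wasserstein distance $O(1/R)$, as used in [9].

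The proof rotates one tuple slowly into the other along the successive color partitions. This device comes from operator theory: it is Berg's technique [6], and it is related to Arveson's proof [3] of Voiculescu's theorem [21]. A general rotation does not commute with the ReLU. The additional point here is that the cosine of our rotation angle is an average of conditional expectations, so it is realized by a coupling of the vertices.

## 5 Universal transferability

Theorem 8 of [20] deduces transferability from convergence in operator norm. The next result shows that the two are equivalent, with no assumption on density.

**Theorem 5.** *For a sequence of graph systems $\mathbf G_n$, the following are equivalent.*

1. *The sequence $F(\mathbf G_n)$ converges for every readout network $F$.*
2. *There are a graph system $\mathbf W$ and lifts $\mathbf U_n$ of $\mathbf G_n$ and $\mathbf U$ of $\mathbf W$, all on $[0,1]$, such that $\|\mathbf U_n-\mathbf U\|\to0$.*
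3. *There is a graph system $\mathbf W$ such that $\mathcal E(\mathbf G_n,\mathbf W)\to0$.*

*Every sequence of graph systems has a subsequence with these properties.*

Condition 1 holds for tuples of bounded degree that converge, together with their signals, in the sense of Benjamini and Schramm [5]. Indeed, the output of a GtNN at a vertex is then a bounded continuous function of a ball around it. By condition 2 and inequality (1), the vertex-level outputs converge in $L^2[0,1]$, uniformly over all $L$-stable GtNNs. Compactness in the topology generated by networks is known for one operator [1]. Theorem 5 shows that this topology is the operator-norm topology modulo lifts.

**Example 6.** Signed lifts are necessary. Let $\mathbf G_n$ be the adjacency operator of one edge together with $n-2$ isolated vertices, with uniform measure and zero signal. Condition 1 holds. A positivity-preserving lift on $[0,1]$ satisfies $|U_nh|\le\|h\|_\infty U_n1$, and $U_n1$ is the indicator of a set of measure $2/n$. Thus $U_n\to0$ strongly while $\|U_n\|=1$, so such lifts cannot converge in norm.

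## 6 Training with transferability guarantees

Suppose the label is stored in a channel of the signal, and the loss is 1-Lipschitz in the prediction and in the label. By (1), the mean losses of an $L$-stable GtNN on $\mathbf G$ and $\mathbf H$ differ by at most $(L+1)\Delta(\mathbf G,\mathbf H)$. Hence a minimizer on $\mathbf H$, within any family of $L$-stable networks, is optimal on $\mathbf G$ up to $2(L+1)\Delta(\mathbf G,\mathbf H)$. The next theorem says how small $\mathbf H$ can be.

**Theorem 7.** *There are a constant $C_A$, depending only on $A$, and absolute constants $c,\varepsilon_0>0$ such that the following hold for $0<\varepsilon<\varepsilon_0$.*

1. *For every graph system $\mathbf G$ there is a finite graph system $\mathbf H$ with $\Delta(\mathbf G,\mathbf H)\le\varepsilon$ and at most $\exp\exp\big(C_A\varepsilon^{-1}\log(k/\varepsilon)\big)$ vertices.*
2. *For $k\ge3$ and $A=1$ there is a tuple $\mathbf G$ of perfect matchings, with a signal, such that every finite system $\mathbf H$ with $\mathcal E(\mathbf G,\mathbf H)\le\varepsilon$ has at least $\exp\exp(c\,\varepsilon^{-1}\log k)$ vertices.*

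The vertices of $\mathbf H$ in part 1 are types of sampled computation trees, as in GraphSAGE [12]. Part 2 uses the exponential number of words in non-commuting operators.

## 7 Conclusions

Stable networks transfer between two graph-tuples precisely to the extent that the tuples have lifts which are close in operator norm. This gives one computable criterion for dense and sparse graphs.

Our upper bounds require stability on all self-adjoint nonexpansive tuples, which is what the inequalities of [20] provide. We do not know whether stability on nonnegative graphs alone implies uniform transferability. We have not bounded the size of the networks constructed for Theorem 1. It also remains open whether $\sqrt3/2$ can be replaced by $1$, and whether the factor $\log(1/\varepsilon)$ in Theorem 7 is needed.

## A Proofs

Besides standard measure theory and spectral theory, we use two facts.

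- Every continuous piecewise affine map with finitely many pieces is a ReLU network [2]. Since $x=\sigma(x)-\sigma(-x)$, any composition of filters and vertexwise maps of this kind is a GtNN.
- For a continuous convex-concave function on a product of two convex sets, one of which is compact, the infimum and supremum can be exchanged [19].

### A.1 Proof of Theorem 1 (transferability inequalities)

We first show that lifts can be glued. The case of two indices gives the triangle inequality for $\Delta$.

**Lemma 8.** *For $m=1,2,\dots$, let $\mathbf U_m$ and $\mathbf U_m'$ be lifts of $\mathbf T$ and $\mathbf S_m$ on a space $\Omega_m$. Then there are lifts $\mathbf U$ of $\mathbf T$ and $\mathbf V_m$ of $\mathbf S_m$, all on $[0,1]$, with $\|\mathbf U-\mathbf V_m\|=\|\mathbf U_m-\mathbf U_m'\|$.*

*Proof.* Draw a point of $\mathbf T$. Then draw conditionally independent points of the spaces $\Omega_m$ above it, and an independent uniform variable. The resulting probability space is standard and atomless, so we identify it with $[0,1]$.

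Inside its $L^2$ space we have $L^2(\Omega_m)=L^2(\mu)\oplus\mathcal H_m$. The spaces $\mathcal H_m$ are mutually orthogonal by conditional independence. By self-adjointness, $U_{m,j}=T_j\oplus N_{m,j}$. Put $U_j=T_j\oplus\bigoplus_mN_{m,j}\oplus0$. Then $U_{m,j}$ is a direct summand of $U_j$, and we obtain $V_{m,j}$ by replacing this summand with $U'_{m,j}$. The signals are pulled back. ∎

Fix a finite system $\mathbf T=(V,\mu_0,\vec T,f)$ with $n$ vertices. Let $\Sigma\subset\mathbb R^V$ be the probability simplex. An *assignment* on a system $\mathbf S=(\Omega,\mu,\vec S,g)$ is a measurable map $p:\Omega\to\Sigma$. For $p\in L^2(\mu;\mathbb R^V)$ define operators $M,D_j:L^2(\mu_0)\to L^2(\mu)$ and a vector $e(p)\in\mathbb R^V$ by
$$Ma=\sum_ua(u)p_u,\qquad D_j=S_jM-MT_j,\qquad e(p)=\int p\,d\mu-\mu_0.$$
Assignments with $e(p)=0$ correspond to couplings of $\mu_0$ and $\mu$.

A *certificate* consists of a number $\lambda\ge0$ and self-adjoint operators $\rho_j\succeq0$ and $B_j$ on $L^2(\mu_0)$ such that
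$$\lambda+\sum_j\operatorname{tr}\rho_j=1,\qquad B_j\preceq(\theta-T_j)\rho_j(\theta-T_j)\quad\text{for all }\theta\in[-1,1].$$
Certificates form a convex set. Each one defines
$$Q(p;\mathbf S)=\lambda\int\sum_up_u|f(u)-g|^2\,d\mu+\sum_j\operatorname{tr}(\rho_jD_j^*D_j),\qquad c(p)=\sum_j\operatorname{tr}\big(B_j(I-M^*M)\big).$$
Note that $c$ and $e$ do not depend on $\vec S$ or $g$. We claim that
$$p\mapsto Q(p;\mathbf S)+t\,c(p)\ \text{ is convex for every system }\mathbf S\text{ and every }t\in[0,1].\tag{2}$$
Indeed, let $E_j$ be the spectral measure of $S_j$. Then
$$D_j^*D_j=\int_{-1}^1(\theta-T_j)\,M^*dE_j(\theta)M\,(\theta-T_j),$$
so $\operatorname{tr}(\rho_jD_j^*D_j)\ge\operatorname{tr}(B_jM^*M)$. The quadratic part of $Q+tc$ is therefore nonnegative for $t=1$. It is also nonnegative for $t=0$, which proves (2).

**Lemma 9.** *Let $\mathbf S$ be finite and $0<\varepsilon<\frac{\sqrt3}2\Delta(\mathbf T,\mathbf S)$. There is a certificate such that $Q(p;\mathbf S)+c(p)>\varepsilon^2$ for all assignments with $e(p)=0$.*

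*Proof.* Suppose not. The function $Q+c$ is linear in the certificate and convex in $p$. By the minimax theorem, a single $p$ with $e(p)=0$ satisfies $Q+c\le\varepsilon^2$ for all certificates. Let $\nu$ be its coupling and let $i_1,i_2$ be the two pullback isometries into $L^2(\nu)$, so that $M=i_2^*i_1$. The certificate with $\lambda=1$ and all other entries zero gives $\|i_1f-i_2g\|\le\varepsilon$.

Fix $j$ and drop it from the notation. Let $\mathcal K$ be the convex cone generated by the pairs
$$\big(G,\ (\theta-T)G(\theta-T)\big)\quad\text{and}\quad(0,G),\qquad G\succeq0,\ \operatorname{tr}G=1,\ \theta\in[-1,1].$$
These generators form a compact set on which the sum of the two traces is at least one. Hence $\mathcal K$ is closed.

We claim that $(I-M^*M,\ \varepsilon^2I-D^*D)\in\mathcal K$. Otherwise some pair $(-B,\rho)$ has nonnegative inner product with $\mathcal K$ and negative inner product with this point. This means that $\rho\succeq0$, that $B\preceq(\theta-T)\rho(\theta-T)$ for all $\theta\in[-1,1]$, and that
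$$\operatorname{tr}(\rho D^*D)+\operatorname{tr}\big(B(I-M^*M)\big)>\varepsilon^2\operatorname{tr}\rho.$$
Since $M^*M\preceq I$, we cannot have $\rho=0$. Dividing by $\operatorname{tr}\rho$ gives a certificate that contradicts the choice of $p$.

Thus there are finitely many $G_l\succeq0$ and $\theta_l\in[-1,1]$ with
$$\sum_lG_l=I-M^*M,\qquad D^*D+\sum_l(\theta_l-T)G_l(\theta_l-T)\preceq\varepsilon^2I.\tag{3}$$
Let $Y$ be the column of operators $G_l^{1/2}$, and let $N=\operatorname{diag}(\theta_lI)$. The operator $\hat Y=i_1-i_2M$ satisfies $i_2^*\hat Y=0$ and $\hat Y^*\hat Y=I-M^*M=Y^*Y$. So there is a partial isometry $O$ from the range of $Y$ onto the range of $\hat Y$ with $OY=\hat Y$. Put
$$U'=i_2Si_2^*+ONO^*.$$
This operator is self-adjoint and nonexpansive, and $U'i_2=i_2S$. Moreover
$$U'i_1-i_1T=i_2D+O(NY-YT).$$
The two terms have orthogonal ranges, so (3) gives $\|U'i_1-i_1T\|\le\varepsilon$.

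Now let $P=i_1i_1^*$ and $U=i_1Ti_1^*+(I-P)U'(I-P)$. This operator is self-adjoint and nonexpansive, and $Ui_1=i_1T$. The difference $E=U'-U$ satisfies $\|EP\|\le\varepsilon$ and $(I-P)E(I-P)=0$. Write a unit vector as $x+y$ with $Px=x$ and $Py=0$. Then
$$|\langle E(x+y),x+y\rangle|=|\langle Ex,x+2y\rangle|\le\varepsilon\sqrt{\|x\|^2(4-3\|x\|^2)}\le\frac{2\varepsilon}{\sqrt3}.$$
Doing this for every $j$ gives $\Delta\le2\varepsilon/\sqrt3$, a contradiction. ∎

The next lemma unrolls projected gradient descent into a network, in the spirit of [11]. We need the approximation error to have a small Lipschitz constant, even though features can be unbounded on signed systems.

The systems on a fixed probability space form a convex set. Stability can therefore be checked by differentiating along *segments* $\tau\mapsto\mathbf S_\tau$, which we parametrize with unit speed. We write $\partial_\tau J(p)$ for the derivative with $p$ held fixed. Recall that Lipschitz curves in a Hilbert space are differentiable almost everywhere.

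**Lemma 10.** *Let*
$$J(p;\mathbf S)=\tfrac12\langle p,H(\vec S)p\rangle+\int\big(b(g)\cdot p+a(g)\big)\,d\mu,$$
*where $b$ is affine, $a$ is a polynomial, and $H$ is a matrix of noncommutative polynomials. Suppose there is $\kappa>0$ such that $H(\vec S)$ is self-adjoint and $H(\vec S)\succeq\kappa I$ for all systems. Let $\psi(\mathbf S)$ be the minimum of $J$ over assignments, attained at $p^*$. Then:*

1. *Along every segment, $\psi'=\partial_\tau J(p^*)$ almost everywhere.*
2. *For every $\zeta>0$ there is a scalar GtNN $\Phi$ such that $\int\Phi\,d\mu-\psi$ is $\zeta$-stable and has absolute value at most $\zeta$.*

*Proof.* Implied constants do not depend on the system or on $m$. Choose $s>0$ with $s\|H(\vec S)\|\le\frac12$ for all systems. Let $\Pi$ be the Euclidean projection onto $\Sigma$, which is piecewise affine and nonexpansive. Start from a constant assignment $p^0$ and set
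$$z^m=p^{m-1}-s\nabla J(p^{m-1}),\qquad p^m=\Pi(z^m),\qquad\text{where }\nabla J(p)=H(\vec S)p+b(g).$$
These signals are computed by GtNNs. The update is a contraction in $p$ with ratio $\vartheta=1-s\kappa$ and fixed point $p^*$. It is also $O(1)$-stable for each fixed assignment. Hence $\|p^m-p^*\|=O(\vartheta^m)$, and $p^m$ and $p^*$ are $O(1)$-stable.

Write $p=p^m$ and $y=(p-z^m)/s$, and put
$$r=\nabla J(p)-y=\big(H(\vec S)-s^{-1}I\big)(p^m-p^{m-1}).$$
Then $\|r\|=O(\vartheta^m)$ and $r$ is $O(1)$-stable. By the optimality condition for $\Pi$, we have $y\cdot(q-p)\ge0$ pointwise for all $q\in\Sigma$. In other words, $p\cdot y=\min_uy_u$.

Along a segment, the function $\tau'\mapsto\langle y(\tau),p(\tau')\rangle$ is minimal at $\tau'=\tau$. Therefore $\langle y,p'\rangle=0$ almost everywhere. In the same way $\langle\nabla J(p^*),(p^*)'\rangle=0$, which proves part 1. It follows that
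$$\big(J(p)-\psi\big)'=\langle r,p'\rangle+\partial_\tau J(p)-\partial_\tau J(p^*)=O(\vartheta^m).$$
Also $J(p)-\psi=O(\vartheta^m)$. It remains to approximate
$$J(p)=\int\Big(\tfrac12\min_uy_u+\tfrac12p\cdot r+\tfrac12b(g)\cdot p+a(g)\Big)d\mu.\tag{4}$$

Let $\bar r$ be $r$ with each coordinate clipped to $[-1,1]$, and let $w=r-\bar r$. Then $|\langle p,w\rangle|\le\|r\|$. For two systems on the same space, we have $|w_1-w_2|\le|r_1-r_2|$ pointwise. Moreover $w_1-w_2$ vanishes outside a set of measure at most $\|r_1\|^2+\|r_2\|^2$. Since $|p|\le1$ pointwise, the Cauchy–Schwarz inequality gives
$$|\langle p_1,w_1\rangle-\langle p_2,w_2\rangle|\le\|p_1-p_2\|\,\|r_1\|+\|r_1-r_2\|\big(\|r_1\|+\|r_2\|\big).$$
So replacing $r$ by $\bar r$ in (4) introduces an error whose size and stability constant are both $O(\vartheta^m)$.

After this replacement, the integrand is $\frac12\min_uy_u$ plus a polynomial in $(p,\bar r,g)$. These variables are $O(1)$-stable and range over a fixed box. On a sufficiently fine regular triangulation of the box, the piecewise affine interpolant approximates the polynomial and its gradient uniformly to any accuracy. Using this interpolant and taking $m$ large proves part 2. ∎

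*Proof of Theorem 1.* The upper bound was shown in Section 3. For the lower bound, first let $\mathbf T$ and $\mathbf S_0$ be finite, with $\Delta(\mathbf T,\mathbf S_0)>0$. Fix $0<\varepsilon<\frac{\sqrt3}2\Delta(\mathbf T,\mathbf S_0)$, a certificate from Lemma 9, and $\kappa\in(0,1)$.

*Step 1: a function that separates the two systems.* For $\Lambda>0$ and any system $\mathbf S$, define
$$\Psi(\mathbf S)=\min_p\Big[Q(p;\mathbf S)+\kappa\|p\|^2+\max(c(p),0)+\Lambda|e(p)|_1\Big],$$
where $p$ runs over assignments. The bracket is the maximum of
$$J_\xi=Q+\kappa\|p\|^2+t\,c+\alpha\cdot e\qquad\text{over}\quad\xi=(t,\alpha)\in\Xi:=[0,1]\times[-\Lambda,\Lambda]^V.$$
By (2) the bracket is strongly convex, so it has a unique minimizer $p^*$. Using $\sum_up_u=1$ to expand the signal term, we see that each $J_\xi$ has the form required by Lemma 10. Let $\psi_\xi$ be its minimum and $p_\xi$ its minimizer. The minimax theorem gives $\Psi=\max_\xi\psi_\xi$.

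Every assignment has $\|p\|^2\ge1/n$. Testing with $p\equiv\mu_0$ gives a constant $K$, depending only on $\mathbf T$ and the certificate, such that
$$\kappa/n\le\Psi\le K.$$
In particular $|e(p^*)|_1\le K/\Lambda$. By Jensen's inequality, the operator $M$ of $p^*$ satisfies
$$\|M\|^2\le\max_u\frac{\int p_u^*\,d\mu}{\mu_0(u)}.$$
The assignments on $\mathbf S_0$ form a compact set. By Lemma 9 we may therefore fix $\Lambda$ so large that $\Psi(\mathbf S_0)\ge\varepsilon^2$, and also so large that $\|M\|\le1+\kappa$ for every system. On $\mathbf T$ itself, the assignment $p_u=1_{\{u\}}$ has $Q=c=0$ and $e=0$. Hence $\Psi(\mathbf T)\le\kappa$.

*Step 2: a derivative bound.* With $p^*$ held fixed, $Q$ is the squared norm of the vector with components $\sqrt{\lambda p_u^*}\,(f(u)-g)$ and $D_j\rho_j^{1/2}$, the latter in Hilbert–Schmidt norm. Along a segment, this vector moves with speed at most
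$$\Big(\lambda+\|M\|^2\sum_j\operatorname{tr}\rho_j\Big)^{1/2}\le1+\kappa.$$
Since $Q(p^*)\le\Psi$, we obtain
$$|\partial_\tau Q(p^*)|\le2(1+\kappa)\sqrt\Psi.\tag{5}$$

*Step 3: the network.* Let $\zeta>0$ be small. Implied constants may now depend on the parameters fixed above, but not on $\zeta$ or the input system. The functions $c$ and $e$ are uniformly bounded on assignments. So there is a finite set $\Xi_0\subset\Xi$ with $\max_{\Xi_0}\psi_\xi\ge\Psi-\zeta$ on all systems. Take GtNNs $\Phi_\xi$ from Lemma 10 and put
$$\hat\Psi=\max_{\xi\in\Xi_0}\int\Phi_\xi\,d\mu.$$
This is a readout network, and $|\hat\Psi-\Psi|\le2\zeta$.

At almost every point of a segment, $\hat\Psi'$ is the derivative of a term attaining the maximum. The index of such a term satisfies $\psi_\xi\ge\Psi-3\zeta$. By strong convexity,
$$\kappa\|p^*-p_\xi\|^2\le J_\xi(p^*)-\psi_\xi\le\Psi-\psi_\xi\le3\zeta.$$
The only term of $J_\xi$ that varies along the segment is $Q$. Lemma 10 and (5) now give
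$$|\hat\Psi'|\le|\partial_\tau Q(p_\xi)|+\zeta\le2(1+\kappa)\sqrt\Psi+O(\sqrt\zeta).$$

Let $\chi$ be a piecewise affine function whose values and slopes are within $\zeta$ of those of the square root on $[\kappa/(2n),K+1]$. The readout network $F=\chi(\hat\Psi)$ is $(1+\kappa+O(\sqrt\zeta))$-stable, and
$$F(\mathbf S_0)-F(\mathbf T)\ge\varepsilon-\sqrt\kappa-O(\zeta).$$
Divide $F$ by this stability constant. Letting $\zeta\to0$ and then $\kappa\to0$ gives $\mathcal E(\mathbf T,\mathbf S_0)\ge\varepsilon$. This proves the theorem for finite systems.

Finally, $\mathcal E\le\Delta$ are both pseudometrics. Finite graph systems are $\Delta$-dense among graph systems by part 1 of Theorem 7, whose proof does not use Theorem 1. The inequality therefore extends to all graph systems. ∎

### A.2 Proof of Proposition 2

Given lifts $\mathbf U,\mathbf U'$ on a common space, let $\nu$ be the joint law of the two projections. Let $\iota(a,b)=i_1a+i_2b$. Then $\iota^*\iota=\Gamma$, and the matrices $\iota^*U_j\iota$ and $\iota^*U_j'\iota$ have the forms $\hat T_j$ and $\hat S_j$. So the inequalities are feasible for every $\varepsilon>\Delta$. Their solutions are bounded, so they are also feasible for $\varepsilon=\Delta$.

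Conversely, take a solution and define $\iota$ with values in $L^2(\nu)$. Since $\pm\hat T_j\preceq\iota^*\iota$, there is a unique self-adjoint nonexpansive operator $U_j$ on the range of $\iota$ with $\iota^*U_j\iota=\hat T_j$. Extend it by zero. The first block column of $\hat T_j$ gives $\iota^*(U_ji_1-i_1T_j)=0$, and hence $U_ji_1=i_1T_j$. Define $U_j'$ from $\hat S_j$ in the same way. The remaining inequalities give $\|\mathbf U-\mathbf U'\|\le\varepsilon$. ∎

### A.3 Proof of Theorem 4 (color refinement)

The following lemma is also used for Theorems 5 and 7.

**Lemma 11.** *Let $\mathbf T=(\vec T,f)$ and $\mathbf S=(\vec S,g)$ be systems on $(\Omega,\mu)$. Let $P_0,\dots,P_R$ be the conditional expectations of successively finer finite partitions. Suppose that for all $j$ and all $r<R$,*
$$\|(I-P_{r+1})T_jP_r\|\le\delta,\qquad\|(S_j-T_j)P_{R-1}\|\le\delta,\qquad\|f-P_0f\|+\|g-P_0f\|\le\delta.$$
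*Then $\Delta(\mathbf T,\mathbf S)\le\pi/R+10\delta$.*

*Proof.* Put $P_{-1}=0$, $Q_r=P_r-P_{r-1}$ and
$$\Theta=\frac\pi{2R}\sum_{r=0}^{R-1}(I-P_r).$$
This operator equals $\pi r/(2R)$ on the range of $Q_r$, and $\pi/2$ on the kernel of $P_{R-1}$. Therefore
$$\cos\Theta=\sum_{r=0}^{R-1}w_rP_r,\qquad w_r=\cos\frac{\pi r}{2R}-\cos\frac{\pi(r+1)}{2R}.$$
The weights $w_r$ are nonnegative and sum to one.

Define a coupling $\nu$ of $\mu$ with itself as follows. Choose $r$ with probability $w_r$, draw a point from $\mu$, and draw a second point from $\mu$ conditioned on the same cell of the $r$-th partition. The pullback isometries satisfy $i_1^*i_2=\cos\Theta$. The two points always share a cell of the coarsest partition, so $\|i_1f-i_2g\|\le\delta$.

On $L^2(\mu)\oplus L^2(\mu)$ consider
$$\mathcal R=\exp\begin{pmatrix}0&-\Theta\\\Theta&0\end{pmatrix},\qquad W=\mathcal R\binom I0=\binom{\cos\Theta}{\sin\Theta},\qquad W_0=\binom0I.$$
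The pair $\binom I0,W$ has the same inner products as the pair $i_1,i_2$. Hence there is a partial isometry $O$ with $Oi_1=\binom I0$ and $Oi_2=W$, which is isometric on the closed span of the ranges of $i_1$ and $i_2$. Put
$$U_j=O^*(T_j\oplus S_j)O,\qquad U_j'=O^*\mathcal R(S_j\oplus T_j)\mathcal R^*O.$$
These operators are self-adjoint and nonexpansive. They satisfy $U_ji_1=i_1T_j$ and $U_j'i_2=i_2S_j$, so they define lifts.

Drop the index $j$ and put $D=S-T$. Then
$$\|U-U'\|\le\|(T\oplus T)-\mathcal R(T\oplus T)\mathcal R^*\|+\|W_0DW_0^*-WDW^*\|.$$
We have $W-W_0=(W-W_0)P_{R-1}$ and $\|W-W_0\|\le\sqrt2$. So the second term is at most $2\sqrt2\,\delta$.

The first term is at most $\|[\Theta,T]\|$, because $\|[e^K,Z]\|\le\|[K,Z]\|$ for skew-adjoint $K$. Now $[\Theta,T]=\frac\pi{2R}(Z-Z^*)$ for $Z=\sum_{r<R}(I-P_r)TP_r$, and
$$(I-P_r)TP_r=Q_{r+1}TQ_r+Q_{r+1}TP_{r-1}+(I-P_{r+1})TP_r.$$
The last two terms have norm at most $\delta$ each. The terms $Q_{r+1}TQ_r$ have mutually orthogonal domains and ranges, so their sum has norm at most one. Thus $\|Z\|\le1+2R\delta$, and
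$$\|U-U'\|\le\pi/R+(2\pi+2\sqrt2)\delta\le\pi/R+10\delta.\qquad∎$$

The lower bounds come from the following family.

**Lemma 12.** *Let $k\ge3$, $m\ge1$ and $\ell=(k-1)^m$. There is a finite system $\mathbf G$, consisting of $k$ perfect matchings and a $\pm1$ signal, such that every finite system $\mathbf H$ with at most $\frac12e^{\ell/8}$ vertices satisfies $\mathcal E(\mathbf G,\mathbf H)\ge1/(8m+8)$.*

*Proof.* Choose $\ell$ reduced words of length $m$ in the free product of $k$ groups of order two, with generators $s_j$. This group is residually finite. So it has a finite quotient $\mathcal G$ in which the chosen words are distinct and the generators are nontrivial.

Give $\mathcal G\times\{\pm1\}^{\mathcal G}$ the uniform measure. Let the $j$-th matching join $(\gamma,\omega)$ to $(\gamma s_j,\omega)$, and put $f(\gamma,\omega)=\omega(\gamma)$. The vector $(w(\vec T)f)_w$, indexed by the chosen words, is then uniformly distributed on $\{\pm1\}^\ell$.

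Let $\mathcal Z\subset\mathbb R^\ell$ be the set of values taken by the corresponding vector on $\mathbf H$. Define the readout network
$$F=\int\min_{z\in\mathcal Z}\frac1\ell\sum_w|w(\vec T)f-z_w|\,d\mu.$$
Each $w(\vec T)f$ is $(m+1)$-stable, and hence so is $F$. Clearly $F(\mathbf H)=0$.

Fix $z\in\mathcal Z$. A uniform sign vector differs from $z$ by at least one in every coordinate where their signs disagree, counting zero as positive. By Hoeffding's inequality, there are fewer than $\ell/4$ such coordinates with probability at most $e^{-\ell/8}$. A union bound over $\mathcal Z$ gives $F(\mathbf G)\ge\frac12\cdot\frac14$. ∎

*Proof of Theorem 4.* Couple the two vertex sets so that the colors $c_R$ coincide, and blow up both systems to this coupling. Let $P_r$ be conditional expectation given $c_r$. For $r<R$, both blow-ups send $1_{\{c_r=a\}}$ to the same coordinate of $c_{r+1}$. So Lemma 11 applies with $\delta=0$.

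For the lower bound, take $\mathbf G$ from Lemma 12 with $k=3$ and $m=R+5$. Let $\mathbf H$ be the graph system on its round-$R$ color classes, with operators $P_RT_jP_R$ and signal $f$. These operators agree with $T_j$ on functions of $c_{R-1}$, so by induction the two systems agree for $R$ rounds.

A color $c_R$ is determined by the signs reached along the fewer than $3\cdot2^R$ reduced words of length at most $R$. So $\mathbf H$ has at most $2^{3\cdot2^R}\le\frac12e^{4\cdot2^R}$ vertices, and Lemma 12 applies. ∎

### A.4 Proof of Theorem 5 (universal transferability)

Condition 2 implies condition 3 because $\mathcal E\le\Delta$. Condition 3 implies condition 1 because every readout network is $L$-stable for some $L$. Assume condition 1. We first construct the limit, in the manner of [4].

Let $\mathcal N$ be the countable set of expressions built from $1,f_1,\dots,f_A$ using rational linear combinations, $\sigma$, and symbols $X_1,\dots,X_k$ for the operators. Graph systems are nonexpansive on $L^\infty$. So each $\phi\in\mathcal N$ is bounded by a constant $b_\phi$ on all of them. Evaluating all expressions maps $\mathbf G_n$ to the compact space
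$$\mathcal X=\prod_{\phi\in\mathcal N}[-b_\phi,b_\phi].$$
Let $\lambda_n$ be the image measure, and write $x_\phi$ for the coordinates of $\mathcal X$.

ReLU networks with rational coefficients in finitely many coordinates are dense in $C(\mathcal X)$. Condition 1 therefore says that $\lambda_n$ converges weakly to a measure $\lambda$. Without condition 1, this still holds along a subsequence. Since the argument below uses only weak convergence, it also proves the last assertion of the theorem.

The relations $x_1=1$, $x_{a\phi+b\phi'}=ax_\phi+bx_{\phi'}$ and $x_{\sigma\phi}=\sigma(x_\phi)$ are closed, so they hold $\lambda$-almost everywhere. Hence the coordinates form a dense rational subspace of $L^2(\lambda)$. Linearity of $X_j$ passes to the limit, and so do the relations
$$\|x_{X_j\phi}\|\le\|x_\phi\|,\qquad\langle x_{X_j\phi},x_{\phi'}\rangle=\langle x_\phi,x_{X_j\phi'}\rangle,\qquad x_{X_j\sigma\phi}\ge0,\qquad x_{X_j1}\le1.$$
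Thus $W_jx_\phi:=x_{X_j\phi}$ defines a graph system $\mathbf W$ on $(\mathcal X,\lambda)$, with signal $(x_{f_a})_a$.

By Skorokhod's representation theorem, there are random variables $\eta_n\to\eta$ almost surely, with laws $\lambda_n$ and $\lambda$. Enlarge the probability space by drawing a point of $\mathbf G_n$ from the conditional law given $\eta_n$. All the systems can now be blown up to this space. Denote the blow-ups by $(\tilde T^{(n)},\tilde f_n)$ and $(\tilde W,\tilde f)$.

By bounded convergence $\tilde f_n\to\tilde f$ in $L^2$. For $h=x_\phi(\eta)$ we also have
$$\|\tilde T_j^{(n)}h-\tilde W_jh\|\le\|x_\phi(\eta)-x_\phi(\eta_n)\|+\|x_{X_j\phi}(\eta_n)-x_{X_j\phi}(\eta)\|\to0.$$
By density, the same holds for every square-integrable function $h$ of $\eta$.

Fix $R$ and $\delta>0$. Choose successively finer finite partitions, measurable with respect to $\eta$, such that $\|\tilde f-P_0\tilde f\|\le\delta/3$ and $\|(I-P_{r+1})\tilde W_jP_r\|\le\delta$. This is possible because the range of $\tilde W_jP_r$ is a finite-dimensional space of functions of $\eta$. Since $P_{R-1}$ has finite rank, $\|(\tilde T_j^{(n)}-\tilde W_j)P_{R-1}\|\to0$. Lemma 11 gives
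$$\limsup_n\Delta(\mathbf G_n,\mathbf W)\le\pi/R+10\delta.$$
Hence $\Delta(\mathbf G_n,\mathbf W)\to0$, and Lemma 8 gives condition 2. ∎

### A.5 Proof of Theorem 7 (size of a training graph)

*Part 1.* Put $\delta=\varepsilon/20$, $s=\lceil\delta^{-2}\rceil$ and $R=\lceil2\pi/\varepsilon\rceil$. Each operator $T_j$ of a graph system is given by a sub-probability kernel $T_j(v,\cdot)$.

Consider the rooted tree of depth $R$ in which each internal node has $s$ children of each type $j$. Label the root with a point drawn from $\mu$. If a node has label $v$, label each of its children of type $j$ independently according to $T_j(v,\cdot)$, using a symbol $\dagger$ with the remaining probability. All children of a node labelled $\dagger$ are labelled $\dagger$. Blow up $\mathbf G$ to the space of labelled trees along the root map, obtaining operators $\tilde T_j=iT_ji^*$ and a signal $\tilde f$.

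Divide $[-1,1]^A$ into $q=\lceil2\sqrt A/\delta\rceil^A$ cubes of diameter at most $\delta$. The *pattern* of a node records the cube containing its signal, or the symbol $\dagger$. Let $P_r$ be conditional expectation given the patterns of all nodes of depth at most $r$. Then $\|\tilde f-P_0\tilde f\|\le\delta$.

Let $r<R$, and let $h$ be a function of the patterns up to depth $r$, extended by zero to trees with root $\dagger$. Evaluate $h$ on the subtrees at the $s$ children of type $j$ of the root. Given the root label $v$, these values are independent. Each has mean $(T_ji^*h)(v)$ and second moment $(T_ji^*(h^2))(v)$. Their average $\hat h$ lies in the range of $P_{r+1}$, so
$$\|(I-P_{r+1})\tilde T_jh\|^2\le\|\tilde T_jh-\hat h\|^2\le\frac1s\langle i^*(h^2),T_j1\rangle\le\delta^2\|h\|^2.$$

Put $S_j=P_R\tilde T_jP_R$ and $g=P_0\tilde f$. This is the blow-up of a finite graph system $\mathbf H$, whose vertices are the pattern trees of positive probability. We have
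$$(\tilde T_j-S_j)P_{R-1}=(I-P_R)\tilde T_jP_{R-1}.$$
Lemma 11 therefore gives $\Delta(\mathbf G,\mathbf H)\le\pi/R+10\delta\le\varepsilon$. The tree has at most $2(ks)^R$ nodes, so $\mathbf H$ has at most $(q+1)^{2(ks)^R}$ vertices. This is the stated bound.

*Part 2.* Apply Lemma 12 with $m=\lceil1/(8\varepsilon)\rceil-2$, so that $1/(8m+8)>\varepsilon$. Any $\mathbf H$ with $\mathcal E(\mathbf G,\mathbf H)\le\varepsilon$ has more than $\frac12\exp\big((k-1)^m/8\big)$ vertices. For small $\varepsilon$, this is at least $\exp\exp(c\,\varepsilon^{-1}\log k)$. ∎
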